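# How Long Can a Plan Avoid Being Necessarily Redundant? On the Length of Justified Plans with Few Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence of actions is necessarily redundant if no STRIPS domain makes it perfectly justified, that is, executable and free of removable sets of actions. An observer who sees no states cannot count the state variables, but can count the distinct actions. We ask how long a plan over $n$ actions can be without being necessarily redundant.

We show that the maximum length lies between $(n-c)!$ and $e\cdot n!$ for an absolute constant $c$. If domains are limited to $k\ge n$ state variables, it is $(\Theta(\min\{n,k/n\}))^n$. Both lower bounds are attained by optimal plans. We also show that planning with $n$ actions, which takes $n!$ steps up to a polynomial factor, cannot be done in $(n!)^{1-\varepsilon}$ steps unless the Strong Exponential Time Hypothesis fails.

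## Introduction

Domain learning tries to explain observed behavior by a planning model. When only action names are observed, an explanation is informative only if it gives the actions a purpose. Bachor, Dekker, and Behnke (2025) therefore ask for a domain in which the observed plan is justified. They point out that some plans have no such domain, however many hidden variables we introduce, and they study the complexity of recognizing these plans.

We consider the corresponding extremal question: *at what length does redundancy become unavoidable for a given number of actions?*

The usual bound of $2^k$ for $k$ state variables says little here. The learner does not know $k$, and a most restrictive domain for a plan can have exponentially many variables (Bachor, Dekker, and Behnke 2025, Lemma 4). A better bound follows because a state depends only on the order in which the actions were last executed. There are fewer than $e\cdot n!$ such orders. In the other direction, the familiar binary counter gives plans of length about $2^n$.

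It is not clear that a domain can use the order of last executions as memory. Every execution changes that order, and a precondition can only demand that one of certain actions has occurred more recently than certain others. We show that the order can nevertheless be used almost without loss.

- Optimal plans over $n$ actions can have length $(n-c)!$ (Theorem 1). This determines, up to an additive constant, how many distinct actions are needed for a non-redundant plan of at least a given length.
- Under the Strong Exponential Time Hypothesis, exhaustive search is essentially optimal in terms of the number of actions (Theorem 2).
- With $k$ variables, $n\le k\le n^2$, each action contributes a factor of $\Theta(k/n)$ to the maximum length (Theorem 3). Hence quadratically many variables are necessary and sufficient for length $n!/2^{O(n)}$.

After reviewing related work, we define the problem and develop a way of specifying domains by forbidden patterns. We then treat unbounded domains, followed by bounded ones.

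## Related Work

Perfect justification is due to Fink and Yang (1992). It was used for domain learning by Bachor and Behnke (2024) with observed states and by Bachor, Dekker, and Behnke (2025) without them. The latter paper is closest to ours. Its Lemma 7 uses the $2^k$ bound on perfectly justified plans. Its Lemma 5 uses variables that are deleted by one action, required by one action, and added by as many actions as possible. We take these variables as the building blocks of our domains.

The standard source of long optimal plans is a binary counter with $n$ actions and $2^n-1$ steps (see Bäckström and Jonsson 2012, Construction 5). Upper bounds on plan length for individual tasks are computed by Rintanen and Gretton (2013) and Abdulaziz and Berger (2021). Kronegger, Pfandler, and Pichler (2013) classify the parameterized complexity of planning, and Bäckström and Jonsson (2017) prove conditional exponential lower bounds on its running time. We know of no earlier lower bound, on length or time, that is superexponential in the number of actions.

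Several of our ingredients are classical. The order of last occurrences is the *latest appearance record* of automata theory (Gurevich and Harrington 1982), and we claim no novelty for the resulting upper bound. Our counter uses inversion tables and the combinatorial number system (see Knuth 2011). Storing about $\log n$ bits per element of a permutation is a known route to superexponential time bounds (Lokshtanov, Marx, and Saurabh 2018). Bidigare, Hanlon, and Rockmore (1999) relate move-to-front processes to hyperplane arrangements. Our Lemma 7 uses a related connection, through the folklore representation of decision lists as threshold functions.

## Problem Definition

We use the formalism of Bachor, Dekker, and Behnke (2025) and write sequences of actions as words.

**Definition 1.** A *domain* $\delta$ assigns to each action $a$ of a finite set of actions three sets of variables $\mathrm{pre}(a)$, $\mathrm{del}(a)$, and $\mathrm{add}(a)$, the last disjoint from the first two. Action $a$ is applicable in a state $X\supseteq\mathrm{pre}(a)$ and yields $(X\setminus\mathrm{del}(a))\cup\mathrm{add}(a)$. A plan is *valid* if it can be executed from the empty state.

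**Definition 2.** A valid plan is *perfectly justified* if no proper subsequence with the same final action is valid. It is *optimal* if no shorter plan with the same final action is valid.

Optimal plans are perfectly justified.

### Plan Length

We fix an initialization action $\mathtt i$ and a goal action $\mathtt g$ and call all other actions *ordinary*. A word $w$ of ordinary actions is a *solution* if $\mathtt i w\mathtt g$ is valid. A state is *reachable* if it results from a valid plan $\mathtt i u$ with $u$ ordinary. This is the usual STRIPS task with initial state $\mathrm{add}(\mathtt i)$ and goal $\mathrm{pre}(\mathtt g)$.

**Definition 3.** $L(n,k)$ is the maximum length of a word $w$ over $n$ ordinary actions such that $\mathtt i w\mathtt g$ is perfectly justified in some domain with at most $k$ variables. $L(n)$ is the maximum when the number of variables is unrestricted.

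**Remark.** There is no such maximum for well-justification, which forbids only the removal of single actions. The plan $\mathtt i(\mathtt{ab})^j\mathtt g$ is well-justified if $\mathtt i$ and $\mathtt b$ add $x$, $\mathtt a$ adds $y$, $\mathtt a$ requires and deletes $x$, $\mathtt b$ requires and deletes $y$, and $\mathtt g$ requires $x$.

**Lemma 1.**

1. *If $\mathtt i w\mathtt g$ is perfectly justified in $\delta$, then $\delta$ has more than $|w|$ reachable states.*
2. *If $w$ is a shortest solution of $\delta$, then $\mathtt i w\mathtt g$ is optimal in a domain with one more variable.*

*Proof.* (1) If two prefixes of $\mathtt i w$ that contain $\mathtt i$ led to the same state, the actions between them could be removed.

(2) Introduce a variable that is added by $\mathtt i$ and required by all other actions, and let $\mathtt i$ delete everything it does not add. The solutions are unchanged. Every valid plan now begins with $\mathtt i$, and $\mathtt i$ always produces the same state. Hence the word between the first $\mathtt g$ and the last $\mathtt i$ before it is a solution. □

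### Specifying Domains

**Definition 4.** Let $\Gamma$ be a set of ordinary actions. A *pattern* is an expression $dB^*p$ with $d\in\Gamma\cup\{\mathtt i\}$, $B\subseteq\Gamma$, and $p\in\Gamma\cup\{\mathtt g\}$. A word $w\in\Gamma^*$ *avoids* it if $\mathtt i w\mathtt g$ has no infix $dup$ with $u\in B^*$.

**Lemma 2.** *For every set $F$ of patterns there is a domain with ordinary actions $\Gamma$ and at most $|F|$ variables whose solutions are the words that avoid all patterns in $F$.*

*Proof.* For $dB^*p$, take a variable that is deleted by $d$, required by $p$, and added by the actions in $(\Gamma\cup\{\mathtt i\})\setminus(B\cup\{d,p\})$. This precondition fails exactly if there is an infix $dup$ with $u\in(B\cup\{d,p\})^*$. In a shortest such infix, $u\in B^*$. □

A few more actions allow us to impose a finite automaton as well.

**Lemma 3.** *Let $F$ be a set of patterns and $\mathcal A$ a nondeterministic finite automaton with $Q\ge2$ states, both over $\Gamma$. In polynomial time we can construct a domain with $|\Gamma|+4\lceil\log_2Q\rceil$ ordinary actions and $|F|+O(Q^2|\Gamma|^2)$ variables such that erasing the new actions from its solutions yields exactly the words that avoid $F$ and are accepted by $\mathcal A$.*

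*Proof.* Pad the state set to $\{0,1\}^t$, where $t=\lceil\log_2Q\rceil$. Introduce actions $\mathtt x_{j,\beta}$ and $\mathtt y_{j,\beta}$ for $1\le j\le t$ and $\beta\in\{0,1\}$. For a state $q$, let $X(q)=\mathtt x_{1,q_1}\cdots\mathtt x_{t,q_t}$, and define $Y(q)$ likewise. We represent a run by

$$X(q^0)Y(q^0)\;a_1\;X(q^1)Y(q^1)\;\cdots\;a_h\;X(q^h)Y(q^h).$$

Patterns with $B=\emptyset$ forbid adjacent pairs. They enforce this format, except that the arguments of $X$ and $Y$ within a block may differ. The following patterns ensure that the word represents an accepting run.

- For all $j,\beta$, take $\mathtt x_{j,\beta}B^*\mathtt y_{j,1-\beta}$, where $B$ consists of the new actions.
- For each non-transition $(q,a,q')$, take $\mathtt y_{1,q_1}B^*\mathtt x_{t,q'_t}$, where $B$ consists of the letters of $Y(q)aX(q')$.
- For each non-initial $q$, take $\mathtt iB^*\mathtt x_{t,q_t}$, where $B$ consists of the letters of $X(q)$.
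- For each non-accepting $q$, take $\mathtt y_{1,q_1}B^*\mathtt g$, where $B$ consists of the letters of $Y(q)$.

Given the format, the first family makes the arguments in each block equal. The others exclude precisely the infixes $Y(q)aX(q')$, $\mathtt iX(q)$, and $Y(q)\mathtt g$. Finally, include the patterns of $F$ with all new actions added to their middle sets, and apply Lemma 2. □

### Rounds

Our alphabets $\Gamma$ consist of *letters* $\Sigma=\{1,\dots,m\}$, a set $T$ of *types*, and possibly *markers*. A *round* is a type followed by a permutation of $\Sigma$, into which a marker may be inserted.

We can force a word to be a sequence of rounds. The automaton checks that the word starts with a type and controls the markers. The patterns $a(\Gamma\setminus T)^*a$ and $\tau(\Gamma\setminus\{a\})^*\tau'$, for $a\in\Sigma$, $\tau\in T$, and $\tau'\in T\cup\{\mathtt g\}$, make each letter occur exactly once per round. These conditions are implicit from now on.

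**Definition 5.** Suppose that $a$ and $b$ occur once in each of two consecutive rounds. Then $a$ *overtakes* $b$ in the second round if $a$ follows $b$ in the first and precedes $b$ in the second.

Equivalently, $b$ does not occur between these two occurrences of $a$. Exactly one type occurs between them. Therefore the pattern

$$a\,\bigl(\Gamma\setminus(Z\cup(T\setminus\{\tau\}))\bigr)^*\,a \tag{1}$$

says that *in no round of type $\tau$ does the letter $a$ overtake all members of $Z$*. The set $Z$ may contain a marker, provided that this marker occurs in every round of type $\tau$ and in the round before it.

The patterns

$$\tau(\Gamma\setminus\{a\})^*b\qquad\text{and}\qquad a(\Gamma\setminus\{b\})^*\mathtt g \tag{2}$$

say that the letter $a$ precedes the letter $b$ in all rounds of type $\tau$ and in the last round, respectively.

The *digit* $d_a\in\{0,\dots,m-a\}$ of a letter $a$ in a round is the number of larger letters that precede it. Each choice of digits belongs to exactly one permutation, as can be seen by inserting the letters in descending order.

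## Unbounded Domains

We begin with the upper bound.

**Lemma 4.** *A domain with $n$ ordinary actions has fewer than $e\cdot n!$ reachable states.*

*Proof.* The value of a variable is set by the last action that adds or deletes it. Thus the state after $\mathtt i u$ is determined by the list of distinct actions of $u$, ordered by last occurrence. There are $\sum_{j=0}^n n!/j!<e\cdot n!$ such lists. □

### A Factorial Counter

We will make the digits of successive rounds count down. The difficulty is to allow one letter to move forward without allowing the others to do so. We select that letter by a code written with $O(\log m)$ *guard* letters.

Reserving these letters as guards would cost a factor $m^{\Theta(\log m)}$. We therefore also use them as less significant digits, selected in turn by $O(\log\log m)$ guards. These last letters, the *runners*, are counted down by a mechanism that needs no guards.

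Let $m$ be large and $s=2\lceil\log_2m\rceil$. Choose $r\in\{2\lceil\log_2s\rceil,\,2\lceil\log_2s\rceil+1\}$ such that $m-r$ is even. Put

$$K_1=\{1,\dots,r\},\quad P_1=\{r+1,\dots,s\},\quad K_2=\{1,\dots,s\},\quad P_2=\{s+1,\dots,m\}.$$

For $\ell\in\{1,2\}$, the *guards of level $\ell$* are the letters of $K_\ell$, and $N_\ell=\Sigma\setminus K_\ell$. Choose codes $C(p)\subseteq K_\ell$ for $p\in P_\ell$ such that no code of a level contains another code of that level. This is possible because selecting one element from each of $t$ disjoint pairs gives $2^t$ incomparable sets.

The runners are the letters of $K_1$. The *position* of a runner is the number of letters of $N_1$ before it. A round is *even* if all positions are even. A letter $a$ *advances past* a letter $b$ if it overtakes $b$ and $b>\max\{a,r\}$. The position of a runner, and the digit of any other letter, drops by at most the number of letters it advances past.

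**Values.** For $\ell\in\{1,2\}$, we read the digits of $P_\ell$ as a mixed-radix number:

$$v_\ell=\sum_{p\in P_\ell}d_p\prod_{a\in P_\ell,\;a<p}(m-a+1),\qquad 0\le v_\ell<V_\ell:=\prod_{a\in P_\ell}(m-a+1).$$

Note that $V_1V_2=(m-r)!$. For an even round with positions $2h_1\le\dots\le2h_r$, let

$$v_0=\sum_{j=1}^r\binom{h_j+j-1}{j},\qquad V_0=\binom{(m-r)/2+r}{r}.$$

The value $v_0$ is monotone in each $h_j$ and vanishes only if all $h_j$ do. The identity $\sum_{t=0}^j\binom{h+t-1}{t}=\binom{h+j}{j}$ gives two further facts. First, $v_0=V_0-1$ if all runners are at the end of the round. Second, for $h_j>0$, the replacement

$$(0,\dots,0,h_j,h_{j+1},\dots,h_r)\mapsto(h_j-1,\dots,h_j-1,h_{j+1},\dots,h_r) \tag{3}$$

lowers $v_0$ by exactly one.

**Steps.** We use the types $\mathtt{start}$, $\mathtt{hold}$, $\mathtt{run}$, $\mathtt{move}_\ell$, $\mathtt{reset}_\ell$ and the markers $\alpha_\ell$, for $\ell\in\{1,2\}$. A *step* consists of three rounds.

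A *step of level $0$* has the types $\mathtt{run},\mathtt{hold},\mathtt{run}$ and no markers, and it satisfies the following conditions.

- In the first round, any runner that precedes a runner of odd position has position $0$.
- In the second round, any runner that precedes a runner of odd position has that same position.
- The third round is even.

A *step of level $\ell\in\{1,2\}$* has the form

$$\mathtt{hold}\;K_\ell^*\,\alpha_\ell\,K_\ell^*\,N_\ell^*\qquad \mathtt{move}_\ell\;K_\ell^*\,N_\ell^*\,\alpha_\ell\,K_\ell^*\qquad \mathtt{reset}_\ell\;N_\ell^*\,K_\ell^*.$$

We write $W$ and $W'$ for the sets of guards behind the marker in its first and second round.

**Definition 6.** A *countdown* is a marker-free round of type $\mathtt{start}$ followed by a sequence of steps, subject to these rules.

- **(R1)** The start round is in descending order. In a $\mathtt{reset}_\ell$ round, $K_\ell$ is in descending order. In the last round, $P_2$ is in ascending order.
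- **(R2)** Only runners advance in $\mathtt{run}$ rounds, and only letters of $P_\ell$ advance in $\mathtt{move}_\ell$ rounds. No letter advances in any other round.
- **(R3)** No letter advances past two letters in one round.
- **(R4)** In a $\mathtt{move}_\ell$ round, no letter of $K_\ell$ overtakes $\alpha_\ell$, and a letter $p\in P_\ell$ that advances overtakes no letter of $K_\ell\setminus C(p)$.
- **(R5)** Consider a step of level $\ell\ge1$ and letters $a<p$ of $P_\ell$. If $W\subseteq C(p)$, then $d_a=0$ in the first round. If $W'\subseteq C(p)$, then $d_a=m-a$ in the second round.

**Lemma 5.** *The countdowns are the words accepted by an automaton with a constant number of states that avoid a certain set of $O(m^3)$ patterns.*

*Proof.* The forms of the steps are regular conditions that distinguish letters only by membership in $K_1$, $P_1$, or $P_2$. They are checked by an automaton whose number of states does not depend on $m$.

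(R1) takes $O(m^2)$ patterns of form (2). The next three rules use patterns of form (1) with $|Z|\le2$. We need $O(m^2)$ for (R2), $O(m^3)$ for (R3), and $O(m^2\max_{\ell,p}|K_\ell\setminus C(p)|)$ for (R4).

For (R5), take $a<p$ in $P_\ell$ and a letter $b>a$. Let $B=C(p)\cup(N_\ell\setminus\{a\})$ and forbid

$$\alpha_\ell\,B^*\,b\qquad\text{and}\qquad b\,(B\cup\{\alpha_\ell\})^*\,\mathtt{reset}_\ell.$$

The first pattern can match only in the first round of a step of level $\ell$. It does so exactly if $W\subseteq C(p)$ and $b$ precedes $a$. The second matches exactly if $W'\subseteq C(p)$ and $a$ precedes $b$ in the second round. By transitivity it suffices to take the triples with $b=a+1$ or $a=p-1$. So (R5) needs only $O(m^2)$ patterns. □

The start round is even and has $v_\ell=V_\ell-1$ on all three levels. Every step ends with an even round, so all three values are defined between steps.

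**Lemma 6.** *Let $\ell\in\{0,1,2\}$, and consider steps that follow an even round and obey the rules, apart from the condition on the last round.*

1. *A step of level $\ell$ lowers $v_\ell$ by at most one and lowers no value of a higher level.*
2. *After a step of level $\ell$, all values of lower levels are maximal.*
3. *Before a step of level $1$ we have $v_0=0$. Before a step of level $2$ we have $v_1\le V_1/2-1$.*
4. *If $v_\ell>0$ and all values of lower levels are zero, then some step of level $\ell$ lowers $v_\ell$ by one and preserves all values of higher levels.*

*Proof.* Part 2 follows from (R1) and the form of reset rounds. The statement on higher levels in part 1 follows from (R2).

For part 3, the first round of the step has $K_\ell$ before $N_\ell$, and no letter advances in it. If $\ell=1$, all positions must therefore have been zero already. If $\ell=2$, the digit $d_s$ must have been zero already. This is the most significant digit of $v_1$, and its radix is at least two.

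**Claim:** A step of level $0$ lowers $v_0$ by at most one.

Let $2h_j$, $y_j$, $z_j$, and $2h'_j$ be the $j$-th smallest position before the step and in its three rounds. A common bound on how far each position drops also bounds the drop of the $j$-th smallest position. Hence

$$y_j\ge2h_j-1,\qquad z_j\ge y_j,\qquad 2h'_j\ge z_j-1.$$

If $h'_j\ge h_j$ for all $j$, we are done. Otherwise, take the largest $j$ with $h'_j<h_j$. For this $j$ all three inequalities are tight, so $y_j=z_j=2h_j-1$ is odd and $h'_j=h_j-1$.

Let $t<j$. The condition on the first round gives $y_t=0$ and thus $h_t=0$. The condition on the second round gives $z_t=2h_j-1$ and thus $h'_t\ge h_j-1$. So $h$ has the form on the left of (3), and $h'$ is componentwise at least the tuple on the right.

**Claim:** A step of level $\ell\ge1$ lowers $v_\ell$ by at most one.

Digits of $P_\ell$ can drop only in the second round. Suppose one does, and let $p\in P_\ell$ be the largest letter whose digit drops. Then $p$ advances, and $d_p$ drops by exactly one by (R3).

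Every guard in $W'$ precedes $p$ in the first round and follows it in the second. Hence $W'\subseteq C(p)$ by (R4). A guard in $W\setminus W'$ would overtake the marker, so $W\subseteq W'$. By (R5), all less significant digits of $v_\ell$ change from zero to their maximum. Together with the drop of $d_p$, this lowers $v_\ell$ by one. The more significant digits do not drop.

**Claim:** Part 4 holds for $\ell=0$.

Let $j$ be least with $h_j>0$. In the first round, exchange the $j$-th runner with the non-runner immediately before it. In the second, move the first $j-1$ runners back to stand directly before it. In the third, let these $j$ runners overtake one non-runner. This obeys the rules, performs (3), and preserves the order of $N_1$.

**Claim:** Part 4 holds for $\ell\ge1$.

Let $p\in P_\ell$ be least with $d_p>0$, and let $x$ be the current order of $N_\ell$. It begins with the letters of $P_\ell$ below $p$ in ascending order. In the remainder, $p$ directly follows some $q>p$. Let $y$ be this remainder with $p$ and $q$ exchanged, followed by the letters of $P_\ell$ below $p$ in descending order.

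Choose any $W\subseteq C(p)$ that is contained in no other code of level $\ell$, for example $W=C(p)$. Let $U=K_\ell\setminus W$. Listing $U$ and $W$ in ascending order, take the step

$$\mathtt{hold}\;U\,\alpha_\ell\,W\,x\qquad\mathtt{move}_\ell\;U\,y\,\alpha_\ell\,W\qquad\mathtt{reset}_\ell\;y\;(K_\ell\text{ descending}).$$

No guard advances in the first round: the lower values are zero, so each guard already precedes every letter it could advance past. In the second round the guards overtake nothing. In the third, no guard precedes a larger letter.

Within $N_\ell$, the only advance is that of $p$ past $q$ in the second round, where the guards overtaken by $p$ are those in $W\subseteq C(p)$. The premises of (R5) hold only for $p$, and its conclusions hold by the choice of $x$ and $y$. So the step obeys the rules.

The digit $d_p$ drops by one, the less significant digits of $v_\ell$ change from zero to their maximum, and the digits of larger letters are unchanged. □

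**Theorem 1.** *There is a constant $c$ such that, for all sufficiently large $n$,*

$$(n-c)!\;\le\;L(n)\;<\;e\cdot n!.$$

*The lower bound is attained by a plan that is optimal in a domain with $O(n^3)$ variables.*

*Proof.* The upper bound follows from Lemmas 1 and 4.

**Claim:** A countdown exists.

Starting from the start round, repeatedly apply Lemma 6(4) on the lowest level with a nonzero value. The triple $(v_2,v_1,v_0)$ decreases lexicographically and so reaches $(0,0,0)$. At that point $P_2$ is in ascending order.

**Claim:** For large $m$, every countdown has length at least $m!$.

We use parts 1 to 3 of Lemma 6. Since $v_2$ goes from $V_2-1$ to $0$, there are at least $V_2-1$ steps of level $2$. Each of them is preceded by at least $V_1/2$ steps of level $1$ since the previous step of level $2$, or since the start. Each step of level $1$ is preceded by at least $V_0-1$ steps of level $0$ since the previous step of positive level, or since the start. The number of steps is therefore at least

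$$\frac{V_0V_1V_2}{8}=\frac{(m-r)!}{8\,r!}\prod_{j=1}^r\Bigl(\frac{m-r}{2}+j\Bigr)\ge\frac{m!}{8\cdot2^r\,r!}.$$

As $r=O(\log\log m)$, the denominator is at most $m$ for large $m$. Every step has length more than $m$, which proves the claim.

Lemmas 3 and 5 now give a solvable domain with $m+c$ ordinary actions and $O(m^3)$ variables whose solutions all have length at least $m!$. Here $c$ does not depend on $m$. Apply Lemma 1(2). □

### The Cost of Planning

The order of last executions can also hold the input of a computation. The Strong Exponential Time Hypothesis (SETH) states that for every $\varepsilon>0$ there is a clause width for which satisfiability of CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\nu})$ (Impagliazzo and Paturi 2001). We write $\|\delta\|$ for the encoding size of $\delta$.

**Theorem 2.** *Whether a domain $\delta$ with $n$ ordinary actions has a solution can be decided in time $n!\cdot\|\delta\|^{O(1)}$. Unless SETH fails, it cannot be decided in time $(n!)^{1-\varepsilon}\cdot\|\delta\|^{O(1)}$ for any $\varepsilon>0$.*

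*Proof.* Upper bound: Search the reachable states (Lemma 4).

Lower bound: Let $\varphi$ be a CNF formula of fixed width with $\nu$ variables. After removing duplicates it has polynomially many clauses. Let $m$ be least with $\sum_{j=1}^m\lfloor\log_2j\rfloor\ge\nu$. Then $m=O(\nu/\log\nu)$ and $\log_2m!\le\nu+m+\log_2m$.

Distribute the variables of $\varphi$ among the letters so that $a$ receives at most $\lfloor\log_2(m-a+1)\rfloor$ of them. Read their truth values from the lowest bits of $d_a$. Every permutation then represents an assignment, and every assignment is represented.

Use a single type and forbid all overtaking by (1), so that all rounds list the same permutation. The automaton expects one round per clause. In that round it guesses a literal of the clause and counts the larger letters before the letter that holds its variable. It then checks that the literal is true. This takes polynomially many states.

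In polynomial time, Lemma 3 yields a domain that has a solution if and only if $\varphi$ is satisfiable. It has $n=m+O(\log\nu)$ ordinary actions, so

$$\log_2n!\le\log_2m!+O(\log^2\nu)\le(1+o(1))\nu.$$

The assumed algorithm would thus decide satisfiability in time $2^{(1-\varepsilon+o(1))\nu}$ for every fixed width. □

## Bounded Domains

By the $2^k$ bound alone, about $n\log_2n$ variables might suffice for plans of factorial length. In fact, $n$ actions cannot control that many variables independently.

We use the classical fact that $k$ affine hyperplanes divide $\mathbb R^n$ into at most $\sum_{j=0}^n\binom kj$ open regions (see Buck 1943). For $k\ge n$, this sum is at most $(ek/n)^n$.

**Lemma 7.** *A domain with $n$ ordinary actions and at most $k$ variables, where $k\ge n$, has at most $(ek/n)^n$ reachable states.*

*Proof.* Associate with a valid plan $\mathtt i u$ the point $z\in\mathbb R^n$ with $z_a=2^t$ if $a$ last occurs at index $t\ge1$ of $u$, and $z_a=0$ if $a$ does not occur. For each variable $x$, let

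$$f_x(z)=\sigma_x+\sum_{a:\,x\in\mathrm{add}(a)}z_a-\sum_{a:\,x\in\mathrm{del}(a)}z_a,$$

where the sums range over ordinary actions, $\sigma_x=1$ if $x\in\mathrm{add}(\mathtt i)$, and $\sigma_x=-1$ otherwise.

The nonzero terms have distinct powers of two as absolute values, so the largest determines the sign. Hence $f_x(z)$ is positive if $x$ is true after $\mathtt i u$ and negative otherwise. Distinct states therefore give points in distinct regions of the arrangement defined by the nonconstant $f_x$. □

For a matching lower bound we need a counter with fewer variables. We obtain it by using more guards.

**Lemma 8.** *There are constants $\kappa,b_0\ge1$ such that for every $b\ge b_0$ some solvable domain with $b$ ordinary actions and at most $\kappa b^2$ variables has no solution shorter than $(b/3)^b$.*

*Proof.* We modify the countdowns. Let $s=4\lceil\sqrt m\rceil$, allow only steps of level $2$, and exempt the guards $K_2$ from (R2) and (R3). Split $K_2$ into halves $K'$ and $K''$. Each half has at least $m$ subsets of size two. Assign to the letters $p\in P_2$ distinct pairs $D'(p)\subseteq K'$ and distinct pairs $D''(p)\subseteq K''$, and let $C(p)=K_2\setminus D'(p)$. Replace (R3) by the following rule.

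- **(R3′)** In a $\mathtt{move}_2$ round, exactly two letters of $K''$ precede the marker. If $p\in P_2$ advances past $q$, then $p$ overtakes no letter of $D''(q)$.

A letter $p\in P_2$ overtakes all guards behind the marker. If it advances past $q$, then $D''(q)$ is therefore the pair of $K''$ before the marker, which determines $q$. Hence (R3′) implies (R3) for $P_2$. As in Lemma 6(1), a step lowers $v_2$ by at most one. Every modified countdown thus has length at least $V_2=(m-s)!$.

A modified countdown exists. Use the step from the last claim of Lemma 6 with $U=D'(p)\cup D''(q)$. Then $W=K_2\setminus U$ is contained in $C(p)$ and in no other code, and (R3′) holds. The assumption on lower values served only to keep the guards from advancing, so it is no longer needed.

The automaton checks the first half of (R3′) and still has a constant number of states. The second half takes $O(m^2)$ patterns of form (1). So does (R4), because $|K_2\setminus C(p)|=2$. By the counts in Lemma 5, there are $O(m^2)$ patterns in total.

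Lemma 3 gives a domain with $O(m^2)$ variables and $b=m+c'$ ordinary actions for a constant $c'$. For large $b$,

$$(m-s)!\ge b!\cdot b^{-O(\sqrt b)}\ge(b/3)^b.\qquad\square$$

**Lemma 9.** *Let $\delta_1$ and $\delta_2$ have disjoint ordinary actions, disjoint variables, and shortest solutions of lengths $\lambda_1$ and $\lambda_2$. Then some solvable domain on the union of their actions and variables has no solution shorter than $\lambda_1\lambda_2$.*

*Proof.* Let $I=\mathrm{add}(\mathtt i)$ and $G=\mathrm{pre}(\mathtt g)$ in $\delta_1$. In the new domain, $\mathtt i$ initializes both sets of variables and $\mathtt g$ has its preconditions from $\delta_2$. Each ordinary action of $\delta_2$ additionally requires $G$, adds $I\setminus G$, and deletes the variables of $\delta_1$ outside $I$. It thereby restores the initial state of $\delta_1$.

Inserting a solution of $\delta_1$ before each action of a solution of $\delta_2$ gives a solution. Conversely, the actions of $\delta_2$ in any solution form a solution of $\delta_2$, and each of them directly follows a solution of $\delta_1$. □

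**Theorem 3.** *There is a constant $\gamma>0$ such that for all $k\ge n\ge2$ and $\mu=\min\{n,k/n\}$,*

$$(\gamma\mu)^n\;\le\;L(n,k)\;\le\;(e\mu)^n.$$

*The lower bound is attained by optimal plans.*

*Proof.* Upper bound: Restrict the domain to the $n$ ordinary actions and combine Lemmas 1, 4, and 7, using $e\cdot n!\le(en)^n$.

Lower bound: Let $b=\lfloor\mu/(4\kappa)\rfloor$. If $b<b_0$, then $\mu$ is bounded by a constant, so $\gamma\mu\le1$ for small enough $\gamma$. It then suffices that two variables can make the plan $\mathtt{iag}$ optimal.

Otherwise, write $n$ as a sum of integers $b_j$ with $b\le b_j<2b$. Take a domain from Lemma 8 for each $b_j$ and combine these domains by Lemma 9. The result has $n$ ordinary actions and at most

$$\kappa\sum_jb_j^2\le2\kappa bn\le k/2\le k-1$$

variables. Its shortest solution has length at least $\prod_j(b_j/3)^{b_j}\ge(b/3)^n\ge(\mu/(24\kappa))^n$. Apply Lemma 1(2). □

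**Corollary 1.** *Perfectly justified plans of length $n!/2^{O(n)}$ over $n$ actions require $\Omega(n^2)$ variables, and $O(n^2)$ variables suffice. For fixed $0<\eta\le1$, the maximum length with $n^{1+\eta}$ variables is $(n!)^{\eta}\,2^{\pm O(n)}$.*

## Conclusion

We asked how long an observed plan can be before no hidden state can justify it. For $n$ actions the answer is $n!$ up to a polynomial factor, and the same holds for optimal plans. With $k\ge n$ variables the answer is $(\Theta(\min\{n,k/n\}))^n$. Under SETH, the factorial also governs the worst-case cost of planning.

Two gaps remain. We have not optimized the constant $c$, and the true order of $n!/L(n)$ is open. We also do not know how many variables are needed to come within a polynomial factor of $n!$. Our results place this number between $\Omega(n^2)$ and $O(n^3)$.
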